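# The Exact Multiplicative Trade-Off Between Optimality and Resilience in Distributed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how much of the optimal performance a network of learning agents can retain when some agents are Byzantine and the costs of the others are arbitrarily different. The agents observe one trajectory of a finite discounted Markov decision process, hold private costs, and communicate synchronously over a known graph. From a given initial state, a policy's *share* is the total saving it brings the reliable agents, each counted from its own worst policy, as a fraction of the largest possible total. For every directed graph and every family of possible Byzantine sets, we characterize exactly the shares that an individual agent's policy can be guaranteed. We then require a common policy on an undirected graph with $N\ge3$ agents, at most $F\ge1$ of them Byzantine. Shares $\rho_0\ge\dots\ge\rho_F>0$ against $0,\dots,F$ attackers are achievable if and only if $N\ge3F+1$, the graph is $(2F+1)$-connected, and $\rho_0+\dots+\rho_F\le1$. An event-triggered, model-based algorithm attains this whole region with at most $\log_2t$ exchanges in $t$ steps. Its policy is randomized and depends on the initial state, and we prove that this dependence is necessary.**

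***Index Terms*—Byzantine agents, event-triggered communication, multiagent systems, reinforcement learning, resilience.**

## I. Introduction

Cooperative multiagent reinforcement learning seeks one policy that serves many agents, each of which sees only its own cost. QD-learning [1] does this by combining local Q-learning with consensus, and it converges to the optimum for the average cost. Communication matters because the costs differ: agents with equal costs and a common trajectory could each learn alone.

Xie, Mou, and Sundaram [2] studied this problem with event-triggered communication and Byzantine agents. Following [3], they identified a trade-off between optimality and resilience. An algorithm that is always optimal in the absence of an attack can be taken over by one attacker [2, Proposition 6]. They responded by discarding extreme values and aiming for an error proportional to the differences among the reliable agents.

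Guarantees of that kind say little when the agents want different things. In fact, an algorithm that resists one attacker exactly whenever the reliable costs coincide can lose essentially all of the attainable saving when nobody attacks (Remark 3). Averaging thus fails under attack, and filtering can fail without one. This raises two questions. i) With no similarity assumption, which combinations of attack-free and attacked performance are possible? ii) How does the answer depend on the network? We answer both for the multiplicative measure defined in Section II.

### A. Statement of Contributions

Our first contribution is the exact trade-off on every known directed graph, for every family of possible Byzantine sets, including the $F$-total and $F$-local models. An agent can be guaranteed the share $\rho(\mathcal B)$ against each set $\mathcal B$ if and only if $\rho$ sums to at most one along certain sequences of sets, which we call ladders (Theorem 1). The algorithm for this general result is not efficient, and different agents may obtain different policies.

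Our second contribution solves the problem with a common policy, for undirected graphs and the $F$-total model (Theorem 2). Besides the classical conditions for Byzantine agreement, the only constraint on a positive nonincreasing profile is

$$\rho_0+\rho_1+\dots+\rho_F\le1. \tag{1}$$

The impossibility in [2] corresponds to the corner $\rho_0=1$. The best uniform share is $1/(F+1)$, whatever the numbers of agents, states, and actions.

Third, under those agreement conditions, we attain (1) by solving polynomially many ordinary Bellman equations per exchange. The guarantee improves when the benefit of a policy is widely spread. If no reliable agent receives more than $1/m$ of the optimal saving, for an integer $m\le N-F$, the algorithm can be tuned to secure the share $m/(m+F)$.

Fourth, we show that one stationary policy cannot keep positive shares from all initial states both with and without an attacker (Proposition 5). Hence no algorithm that acts greedily on a single Q-table can provide these guarantees.

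### B. Comparison With Earlier Work

To our knowledge, no earlier resilient learning algorithm has a multiplicative guarantee for unrestricted costs. The error bounds in [2] and [4] depend on the similarity of the costs. Exact or nearly exact resilient optimization requires redundancy among the costs [5]. The results in [6] and [7] show that the reliable average is unattainable in general, and they consider weighted averages instead. Recent exact convergence results assume that only links are attacked [8] or that all reliable agents have the same reward [9].

The closest assumption-free problem is Byzantine selection [10]. There a trusted organizer chooses among boxes whose advertised values may be false, and maximizes the worst-case value obtained. It has no network and no decisions that benefit several agents, and its criterion is not a ratio to the reliable optimum.

We borrow several techniques. Inverse-utility weights come from proportional fairness [11], and our capped potential is the function used by Nikolov for the largest simplex problem [12]. Mixing the outputs of a planner follows [13], with a step-size analysis in the style of [14]. The lower bounds adapt the covering argument of [15]. The counting step in Lemma 1 is related to the acyclic-subgraph bound in [16].

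Unlike the algorithms in [2], ours estimate the transition kernel, relay messages, and use knowledge of the graph.

### C. Organization of Article

Section II defines the model and the performance measure. Section III treats known cost tables, and Section IV adds learning and event-triggered communication. Section V proves the limits on all algorithms. Section VI contains the main theorems. Section VII gives examples, and Section VIII concludes.

*Notation:* For a vector $u$ and an index set $T$, we write $u(T)=\sum_{n\in T}u_n$. Also, $x_+=\max\{x,0\}$, and "a.s." means almost surely. A reward is a negated cost.

## II. Problem Formulation

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, discount factor $\gamma\in(0,1)$, and unknown kernel $p$. The agents $\mathcal V=\{1,\dots,N\}$ all observe the trajectory $(s_t,a_t)$. Each also observes its own random cost.

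*Assumption 1:* Given the past and $(s_t,a_t)=(s,a)$, the next state has law $p(\cdot|s,a)$, and the cost of agent $n$ has mean $r_n(s,a)$ and variance at most $\sigma_n^2<\infty$.

*Assumption 2:* The actions come from an exploration rule that does not depend on the messages. Every state-action pair is visited infinitely often a.s.

The agents communicate over a known, time-invariant directed graph $\mathcal G=(\mathcal V,\mathcal E)$. In each step, agent $l$ may send a finite message along each edge $(l,n)$, and $n$ knows on which edge it arrived.

An unknown set $\mathcal B$ of agents is Byzantine, and $\mathcal R=\mathcal V\setminus\mathcal B$ is reliable. Byzantine agents know all costs, see all messages, and send whatever they wish. They cannot alter the trajectory. The set $\mathcal B$ belongs to a known family $\mathfrak B$ of proper subsets of $\mathcal V$. In the *$F$-total model*, where $F<N$, this family consists of the sets of size at most $F$. In the *$F$-local model*, it consists of the sets that contain at most $F$ in-neighbors of each agent outside them.

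Policies are stationary and may be randomized. Fix a state $s^\circ$, and let $V^n_\pi$ be the expected discounted cost of agent $n$ under $\pi$ from $s^\circ$. Define the *savings*

$$U_n(\pi)=\max_{\pi'}V^n_{\pi'}-V^n_\pi\ge0,\qquad U_{\mathcal R}(\pi)=\sum_{n\in\mathcal R}U_n(\pi),\qquad U^*_{\mathcal R}=\max_\pi U_{\mathcal R}(\pi).$$

Maximizing $U_{\mathcal R}$ is the same as minimizing the average cost of the reliable agents, which is the objective of [2].

*Definition 1 (Share):* Fix an agent $o$, and let $\mathfrak B_o=\{\mathcal B\in\mathfrak B:o\notin\mathcal B\}$. An algorithm *gives $o$ the shares* $\rho:\mathfrak B_o\to[0,1]$ if the policy $\pi^o_t$ held by $o$ at time $t$ satisfies

$$\liminf_{t\to\infty}U_{\mathcal R}(\pi^o_t)\ge\rho(\mathcal B)\,U^*_{\mathcal R}\quad\text{a.s.} \tag{2}$$

for every instance satisfying Assumptions 1 and 2, every $\mathcal B\in\mathfrak B_o$, and every attack. When the share depends only on $k=|\mathcal B|$, we write $\rho_k$.

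A share of one is exact optimality, and a share of zero is no guarantee. For nonnegative rewards, (2) implies that the reliable agents obtain at least the fraction $\rho(\mathcal B)$ of their optimal total reward.

*Remark 1:* One could instead measure savings from the policy that is jointly worst for $\mathcal R$. With that baseline, one attacker already limits the share to $1/(N-1)$. Take one state and $N$ actions. The $N$ sums $\sum_{n\ne i}r_n$ can be prescribed freely, so let the $i$th reward only action $i$. Any $i\ne o$ may be a Byzantine agent that follows the protocol, and each such case requires probability at least $\rho_1$ on a different action.

We use one standard fact [17, Ch. 3]. The discounted occupancy measures $d(s,a)$ of stationary policies from $s^\circ$ form a polytope. Each point of it is realized by the policy $\pi(a|s)\propto d(s,a)$, and every $V^n_\pi$ is linear in $d$. A *mixture* of policies will mean the stationary policy whose occupancy measure is the corresponding convex combination. Savings combine in the same proportions.

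## III. Reweighted Q-Iteration for Known Cost Tables

Suppose first that a kernel and $N$ cost tables are given, some of which may be false. We weight each agent inversely to the saving it currently receives, and cap the weights at a common level. An agent that reports huge costs then receives a correspondingly small weight.

Let $\mathcal W$ be the set of agents whose saving is not identically zero. For an integer *level* $K\ge1$, let $L=\min\{K,|\mathcal W|\}$. For a positive vector $u\in\mathbb R^{\mathcal W}$, define

$$\theta(u)=\min_{T\subset\mathcal W,\ |T|<L}\frac{u(\mathcal W\setminus T)}{L-|T|},\qquad \lambda_n(u)=\frac1{\max\{u_n,\theta(u)\}}. \tag{3}$$

The minimum is found by sorting $u$.

**Algorithm 1: Reweighted Q-Iteration at Level $K$, With Tolerance $\epsilon\in(0,1]$**

1. Compute a best and a worst policy for each agent. If $\mathcal W=\emptyset$, return any policy.
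2. Let $\pi$ be the uniform mixture of the best policies of the agents in $\mathcal W$. Set $\eta=\epsilon/((1+\epsilon)L)$.
3. Set $u=(U_n(\pi))_{n\in\mathcal W}$ and $\lambda=\lambda(u)$. Let $\pi^+$ be greedy for the solution of
$$Q(s,a)=\sum_{n\in\mathcal W}\lambda_nr_n(s,a)+\gamma\sum_{s'}p(s'|s,a)\min_{a'}Q(s',a').$$
4. If $\sum_{n\in\mathcal W}\lambda_nU_n(\pi^+)\le(1+\epsilon)L$, return $\pi$.
5. Otherwise, replace $\pi$ by the mixture of $\pi$ and $\pi^+$ in the ratio $1:\eta$, and go to step 3.

*Definition 2 (Breadth):* For an integer $m\ge1$, a nonnegative vector $y\in\mathbb R^{\mathcal R}$ is *$m$-broad* if $y_n\le y(\mathcal R)/m$ for every $n\in\mathcal R$. A policy is $m$-broad if its vector of reliable savings is. Every policy is $1$-broad.

*Proposition 1:* Algorithm 1 stops after at most $8K\epsilon^{-2}\log N$ updates. Let $\mathcal R$ omit $k$ agents, let $\pi'$ be any policy, and let $y$ be $m$-broad with $y_n\le U_n(\pi')$ for all $n\in\mathcal R$. The returned policy satisfies

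$$U_{\mathcal R}(\pi)\ge\frac{\min\{m,(K-k)_+\}}{(1+\epsilon)K}\,y(\mathcal R). \tag{4}$$

The proof is in Appendix B. Neither bound depends on the magnitudes of the tables.

Now take a profile $\rho_0\ge\dots\ge\rho_{N-1}\ge0$ with sum at most one, and put $\rho_i=0$ for $i\ge N$. Mix the outputs of levels $K=1,\dots,N$ with weights $K(\rho_{K-1}-\rho_K)$. These weights sum to $\sum_i\rho_i$, and any remainder goes to a fixed policy. Call the result the *$\rho$-mixture* $\pi^\rho$.

The numerator in (4) counts the integers $i$ with $k\le i<k+m$ and $i<K$. Summing over $K$ therefore gives

$$U_{\mathcal R}(\pi^\rho)\ge\frac{\rho_k+\dots+\rho_{k+m-1}}{1+\epsilon}\,y(\mathcal R). \tag{5}$$

## IV. Event-Triggered Learning of a Common Policy

For $j\ge1$, let the $j$th *trigger* occur as soon as every state-action pair has been sampled $2^j$ times. All agents detect this event from the trajectory, so an attacker cannot cause extra triggers. At most $\log_2t$ triggers occur in $t$ steps.

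From the first $2^j$ samples of each pair, the agents form a common empirical kernel $\hat p_j$. Agent $n$ also forms its table $\hat r_{n,j}$ of mean costs, rounded to multiples of $2^{-j}$. Let $\hat U_{n,j}$ be its saving in this empirical model, and set

$$e_j=\sum_{n\in\mathcal R}\max_\pi|\hat U_{n,j}(\pi)-U_n(\pi)|.$$

Lemma 4 in Appendix A shows that $\mathbb E[e_j]=O(2^{-j/2})$ and $e_j\to0$ a.s.

*Assumption 3:* The model is $F$-total, $N\ge3F+1$, and $\mathcal G$ is undirected and $(2F+1)$-vertex-connected.

Under Assumption 3, there is a deterministic *Byzantine broadcast* protocol [18], [19, Ch. 6]. Within a fixed number of steps, all reliable agents obtain the same value, which is the sender's value if the sender is reliable.

**Algorithm 2: Resilient Event-Triggered Learning of a Common Policy**

At trigger $j$, each reliable agent $n$ does the following.

1. It sends $\hat r_{n,j}$ by Byzantine broadcast and takes part in the other broadcasts. A malformed outcome is replaced by the zero table.
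2. It computes the $\rho$-mixture $\pi_j$ for $\hat p_j$ and the $N$ tables, with $\epsilon=1/j$ and a fixed rule for ties.
3. It holds $\pi_j$ until the next policy is available.

*Proposition 2:* Under Assumptions 1–3, all reliable agents compute the same $\pi_j$. With $k=|\mathcal B|$,

$$U_{\mathcal R}(\pi_j)\ge\frac{\rho_k}{1+1/j}\,U^*_{\mathcal R}-2e_j. \tag{6}$$

Moreover, a.s., every $m$-broad policy $\pi'$ satisfies

$$\liminf_{j\to\infty}U_{\mathcal R}(\pi_j)\ge(\rho_k+\dots+\rho_{k+m-1})\,U_{\mathcal R}(\pi'). \tag{7}$$

The proof is in Appendix C. For $m\le N-F$, the choice $\rho_i=1/(m+F)$ for $i<m+F$ makes the factor in (7) equal to $m/(m+F)$. The messages do not depend on $s^\circ$, so the same exchange yields a policy for each initial state.

*Remark 2:* The order $1/F$ alone has a simpler explanation. Put each agent on a committee independently with probability $q$, and optimize for the committee. This gives expected share at least $q(1-q)^k$, which is about $1/(eF)$ at its best for $k=F$. That bound reaches neither the full region (1) nor the shares close to one in (7).

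## V. Limits Imposed by Byzantine Behavior

Fix an agent $o$ and a list $\mathcal B_1,\dots,\mathcal B_\ell\in\mathfrak B_o$, with repetitions allowed. Think of the list as competing explanations of what $o$ has seen. For $n\notin\mathcal B_i$, the pair $(n,i)$ stands for agent $n$ in explanation $i$. Let $\sim$ be the smallest equivalence relation on these pairs such that:

- (a) $(o,i)\sim(o,i')$ for all $i,i'$;
- (b) if $(n,i)\sim(n,i')$, $(l,n)\in\mathcal E$, and $l\notin\mathcal B_i\cup\mathcal B_{i'}$, then $(l,i)\sim(l,i')$.

Only pairs with the same agent are ever related. Informally, related pairs are those that the network can force to be identical in both explanations.

*Definition 3 (Ladder):* The list is a *ladder at $o$* if there are agents $n_i\notin\mathcal B_i$ such that, whenever $i<i'$, either $n_i\in\mathcal B_{i'}$ or $(n_i,i)\not\sim(n_i,i')$.

For example, a strictly increasing chain in $\mathfrak B_o$ is a ladder on any graph. Take $n_i\in\mathcal B_{i+1}\setminus\mathcal B_i$ and $n_\ell=o$.

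*Proposition 3:* If an algorithm, possibly randomized, gives $o$ the shares $\rho$, then $\sum_i\rho(\mathcal B_i)\le1$ for every ladder at $o$. This holds even for one-state MDPs with deterministic costs in $[-1,0]$.

*Proof:* Take one state and actions $0,1,\dots,\ell$, explored cyclically. Build an auxiliary network with one process for each class $[n,i]$ of $\sim$, running the program of agent $n$.

The processes are wired as follows. Let $C$ be a class of agent $n$, and let $(l,n)\in\mathcal E$. If some $(n,i)\in C$ has $l\notin\mathcal B_i$, then $C$ receives on that edge whatever process $[l,i]$ addresses to $n$. By (b), this does not depend on the choice of $i$. Otherwise, $C$ receives nothing on that edge.

The classes $C_i=[n_i,i]$ are distinct by Definition 3. Fix $M\ge2$, and give $C_i$ the reward $M^{-i}$ for action $i$. All other rewards are zero.

For each $i$, the processes $[n,i]$ with $n\notin\mathcal B_i$ form an execution on $\mathcal G$ with Byzantine set $\mathcal B_i$. The attackers produce it by simulating all remaining processes. The process of $o$ belongs to all $\ell$ executions. Let $x_t(i)$ be the probability that its policy assigns to action $i$.

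Execution $i$ contains $C_i$ and, by Definition 3, none of $C_1,\dots,C_{i-1}$. In that execution,

$$(1-\gamma)U^*_{\mathcal R}\ge M^{-i},\qquad(1-\gamma)U_{\mathcal R}(\pi^o_t)\le M^{-i}x_t(i)+M^{-i-1}.$$

Hence $\liminf_tx_t(i)\ge\rho(\mathcal B_i)-1/M$ a.s. Summing over $i$ gives $\sum_i\rho(\mathcal B_i)\le1+\ell/M$. Let $M\to\infty$. □

The next two propositions justify Assumption 3 and the dependence on $s^\circ$. They are proved in Appendix D. We say that the agents *agree* if $\pi^n_t-\pi^l_t\to0$ a.s. for all reliable $n,l$ in every execution.

*Proposition 4:* Consider the $F$-total model on an undirected graph, with $N\ge3$ and $F\ge1$. If Assumption 3 fails, no algorithm achieves agreement while giving every agent a constant share $\rho>0$.

*Proposition 5:* Suppose that $\emptyset,\{n\}\in\mathfrak B_o$. If the same stationary policies $\pi^o_t$ must satisfy (2) for every initial state, then $\rho(\emptyset)=0$ or $\rho(\{n\})=0$.

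*Remark 3:* Suppose that an algorithm learns the optimal policy despite one attacker whenever the reliable costs coincide, as a bound proportional to their differences requires. Then its attack-free share is zero. To see this, take one state. Let $N-1$ agents earn $1$ from action 1, and let the last agent earn $M$ from action 2. That agent might be Byzantine, so the others converge to action 1. If it is reliable, their share is at most $(N-1)/M$.

*Remark 4:* We do not use the radius $c=\max_{n,l\in\mathcal R}\|Q^{n*}-Q^{l*}\|_\infty$ of [2, Theorem 1], where $Q^{n*}$ is agent $n$'s own optimal Q-function. That radius cannot hold for all $\gamma$. On the complete graph with five agents and $F=1$, take one state, three agents with costs $(0,1)$, and two with costs $(1,0)$. Then $c=1$. The reliable optimal value is $1/(2(1-\gamma))$ or $1/(4(1-\gamma))$, depending on which agent is a protocol-following attacker. For $\gamma>7/8$, no estimate is within $c$ of both.

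## VI. Optimal Resilience on an Arbitrary Network

We now show that ladders are the only obstruction. The first step is a statement about convex sets.

*Lemma 1:* Let $D$ be finite, and let $P\subset\mathbb R^D_{\ge0}$ be nonempty, compact, and convex. Let $R_h$ be finitely many nonempty subsets of $D$, with numbers $\rho_h\ge0$. Call a sequence $h_1,\dots,h_\ell$ *triangular* if each $R_{h_i}$ has an element that lies in none of the later sets. If $\sum_i\rho_{h_i}\le1$ for every triangular sequence, then some $u\in P$ satisfies

$$u(R_h)\ge\rho_hW_h\ \text{ for all }h,\qquad\text{where }W_h=\max_{u'\in P}u'(R_h).$$

*Proof:* For a probability vector $\mu$ on the indices, put

$$w_d=\sum_{h:\,d\in R_h}\mu_h,\qquad\Lambda=\max_{u\in P}\sum_h\mu_hu(R_h)=\max_{u\in P}\sum_dw_du_d.$$

By the minimax theorem, it suffices to prove $\sum_h\mu_h\rho_hW_h\le\Lambda$ for every $\mu$. Discard the indices with $\mu_h=0$.

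Order $D$ by nondecreasing $w_d$, and let $f(h)$ be the first element of $R_h$. Every $d\in R_h$ has $w_d\ge w_{f(h)}>0$. Since $P$ is nonnegative, it follows that $W_h\le\Lambda/w_{f(h)}$.

For each $d$ in the image of $f$, choose $h(d)\in f^{-1}(d)$ with the largest $\rho_h$. Because $\sum_{h:f(h)=d}\mu_h\le w_d$,

$$\sum_h\mu_h\rho_hW_h\le\Lambda\sum_{d\in\operatorname{im}f}\frac{\rho_{h(d)}}{w_d}\sum_{h:f(h)=d}\mu_h\le\Lambda\sum_{d\in\operatorname{im}f}\rho_{h(d)}.$$

List the indices $h(d)$ in the order of $d$. The element $d$ belongs to $R_{h(d)}$ and precedes the first element of every later set. The list is therefore triangular, and the last sum is at most one. □

To apply Lemma 1, agent $o$ treats each pair consisting of an agent and a table attributed to it as a separate coordinate. During an exchange, an agent's *view* consists of its input table and all messages it has received in that exchange.

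**Algorithm 3: Resilient Event-Triggered Learning on an Arbitrary Network**

At trigger $j$, the agents do the following.

1. Each reliable agent $n$ takes $\hat r_{n,j}$ as its input. For $H=N|\mathfrak B|$ rounds, it sends its current view to all out-neighbors.
2. Agent $o$ considers each $\mathcal B'\in\mathfrak B_o$ with $\rho(\mathcal B')>0$. If some execution of step 1 with Byzantine set $\mathcal B'$ produces $o$'s final view, it selects one. Let $R_{\mathcal B'}$ be the set of pairs (agent, input) of the reliable agents in that execution.
3. Let $D$ be the union of these sets, and let $P$ be the set of saving vectors of their tables under $\hat p_j$. Agent $o$ adopts a policy realizing the point given by Lemma 1, with the numbers $\rho(\mathcal B')$. If $D$ is empty, it adopts any policy.

*Lemma 2:* Suppose that $\ell$ executions of step 1, with Byzantine sets $\mathcal B_1,\dots,\mathcal B_\ell\in\mathfrak B_o$, give $o$ the same final view, and that $N(\ell-1)\le H$. If $(n,i)\sim(n,i')$, then $n$ has the same input in executions $i$ and $i'$.

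*Proof:* Generate $\sim$ from (a) by applying (b) to merge two classes at a time. There are at most $N(\ell-1)$ merges. We claim that, after $z$ merges, related pairs have equal views at the end of round $H-z$. This holds for $z=0$.

Suppose that the next merge uses $(n,i)\sim(n,i')$ and the edge $(l,n)$. Agent $l$ is reliable in both executions. Its message to $n$ in round $H-z$ is therefore its view at the end of round $H-z-1$, and these two views are equal. A view determines all earlier views, so the claim follows by transitivity. Every view contains the input. □

We can now state the main result.

*Theorem 1:* Consider any directed graph $\mathcal G$, any family $\mathfrak B$, and any agent $o$, in the model of Section II. Some algorithm gives $o$ the shares $\rho:\mathfrak B_o\to[0,1]$ if and only if

$$\sum_{i=1}^\ell\rho(\mathcal B_i)\le1\quad\text{for every ladder }\mathcal B_1,\dots,\mathcal B_\ell\text{ at }o. \tag{8}$$

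When (8) holds, the policy $\pi_j$ of Algorithm 3 satisfies $U_{\mathcal R}(\pi_j)\ge\rho(\mathcal B)U^*_{\mathcal R}-2e_j$.

*Proof:* Necessity is Proposition 3. Assume (8).

We first check that Lemma 1 applies in step 3. A triangular sequence $\mathcal B_1,\dots,\mathcal B_\ell$ has no repetitions, so $\ell\le|\mathfrak B|$. Choose a pair in $R_{\mathcal B_i}$ that lies in no later set, and let $n_i$ be its agent. For $i'>i$, either $n_i\in\mathcal B_{i'}$, or $n_i$ has different inputs in the two selected executions. In the second case, Lemma 2 gives $(n_i,i)\not\sim(n_i,i')$. The sequence is thus a ladder, and (8) supplies the hypothesis of Lemma 1.

Now let $\mathcal B$ be the true Byzantine set. We may assume $\rho(\mathcal B)>0$. In a list that only repeats $\mathcal B$, distinct copies of $n$ are related exactly when $n$ has a path to $o$ avoiding $\mathcal B$. If some reliable agent had no such path, repetitions of every length would be ladders, contradicting (8). So every reliable agent has one.

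The true execution produces $o$'s view, so step 2 selects some execution for $\mathcal B$. Apply Lemma 2 to the true and the selected executions. It shows that $R_{\mathcal B}$ consists of the true tables of the reliable agents. For a maximizer $\pi^*$ of $U_{\mathcal R}$, Lemma 1 then gives

$$\sum_{n\in\mathcal R}\hat U_{n,j}(\pi_j)\ge\rho(\mathcal B)\sum_{n\in\mathcal R}\hat U_{n,j}(\pi^*).$$

Replacing empirical by true savings costs at most $e_j$ on each side. Finally, $e_j\to0$ a.s. by Lemma 4. □

For a common policy, the answer has a closed form.

*Theorem 2:* Consider the $F$-total model of Section II on an undirected graph, with $N\ge3$ and $F\ge1$. Let $\rho_0\ge\dots\ge\rho_F>0$. Some algorithm achieves agreement and gives every agent these shares if and only if

1. $N\ge3F+1$;
2. $\mathcal G$ is $(2F+1)$-vertex-connected;
3. $\rho_0+\dots+\rho_F\le1$.

When these conditions hold, Algorithm 2 does so.

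*Proof:* Conditions 1 and 2 are necessary by Proposition 4, applied to the constant share $\rho_F$. Condition 3 is necessary by Proposition 3, applied to a chain of sets of sizes $0,\dots,F$. Sufficiency follows from Proposition 2 and Lemma 4, with $\rho_i=0$ for $i>F$. □

*Remark 5:* When $\rho_0+\dots+\rho_F=1$, no algorithm with these shares improves the factor in (7), for any $k\le F$ and $m\le N-k$. Take one state and $o=N$. Let agents $k+1,\dots,k+m$ each earn $M^{-k-1}/m$ from one shared action, which is then $m$-broad. Let every other agent $n\le F+1$ earn $M^{-n}$ from its own action. Use the Byzantine sets $\{1,\dots,i\}$, $i\le F$, with attackers that follow the protocol. As in Proposition 3, when $M\to\infty$ the individual actions require total probability $\sum_{i<k}\rho_i+\sum_{i\ge k+m}\rho_i$. Only $\rho_k+\dots+\rho_{k+m-1}$ remains for the shared action.

Theorem 1 also covers the adversary model of [2]. Recall that a graph is *$r$-robust* if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $r$ in-neighbors outside that set [20].

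*Corollary 1:* Consider the $F$-local model on an undirected $(2F+1)$-robust graph. Each agent can be given any nonincreasing shares $\rho_k$ with $\sum_k\rho_k\le1$. One choice is $\rho_k=1/((k+1)(k+2))$.

*Proof:* Removing two $F$-local sets leaves a connected graph. Otherwise, every vertex in each of two components would have at most $2F$ neighbors outside its component, contradicting robustness. Hence $(n,i)\sim(n,i')$ whenever both pairs exist.

In a ladder, it follows that $n_i\in\mathcal B_{i'}$ for $i<i'$. Since $n_{i'}\notin\mathcal B_{i'}$, the $n_i$ are distinct, so $|\mathcal B_i|\ge i-1$. Thus $\sum_i\rho_{|\mathcal B_i|}\le\sum_i\rho_{i-1}\le1$, and Theorem 1 applies. □

## VII. Examples

First, consider four fully connected agents, $F=1$, and one state. Agent 1 reports reward 100 for action $a$, and agent 2 reports reward 10 for action $b$. Agents 3 and 4 each report reward 1 for action $c$. We omit the common factor $1/(1-\gamma)$.

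Averaging selects $a$. Discarding the highest and lowest report for each action selects $c$. At level $K=2$, the policy that chooses $a$ and $b$ equally often has $u=(50,5,0,0)$ and $\theta=5$. The weighted rewards of the three actions are $2$, $2$, and $0.4$, so this policy passes the stopping test of Algorithm 1. Table I lists the resulting shares.

**TABLE I. Shares Obtained From the Same Reports**

| Byzantine set | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ or $\{4\}$ |
|---|---|---|---|---|
| Averaging | 1 | 0 | 1 | 1 |
| Discarding extremes | 0.02 | 0.2 | 0.02 | 0.01 |
| Level $K=2$ | 0.55 | 0.5 | 0.5 | 0.55 |

Second, we show that connectivity matters even without agreement. Arrange cliques $G_0,\dots,G_{q-1}$ of size $F$ in a cycle, with $q\ge4$, and join consecutive cliques completely. This graph is $2F$-connected. Take $o\in G_0$ and the list $G_{q-1},\dots,G_1$, and label the explanation $G_x$ by $x$.

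Relate all copies of each agent in $G_0$. For $n\in G_g$ with $g\ge1$, relate $(n,x)$ and $(n,x')$ when $x$ and $x'$ lie on the same side of $g$. This equivalence satisfies (a) and (b), so it contains $\sim$. Choosing an agent of $G_{x-1}$ for explanation $x$ shows that the list is a ladder.

Any constant share on this graph is therefore at most $1/(q-1)=F/(N-F)$, which vanishes as $N$ grows. On a $(2F+1)$-connected graph of the same size, Theorem 2 gives $1/(F+1)$.

## VIII. Conclusion

We determined the exact multiplicative trade-off between optimality and resilience for agents with unrestricted costs on a known network. Ladders describe it for each agent on every graph. For a common policy in the undirected $F$-total model, it reduces to the classical agreement conditions and one linear inequality, and an event-triggered algorithm attains every positive nonincreasing profile that they allow. Efficient algorithms for general fault families, and the exact region for a common policy on directed graphs, remain open.

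## Appendix A: Preliminary Lemmas

*Lemma 3:* Let $u$ be positive, $\theta=\theta(u)$, and $T^*$ a minimizer in (3). Then $\sum_{n\in\mathcal W}\min\{u_n,\theta\}=L\theta$, and $u_n\le\theta$ for all $n\notin T^*$.

*Proof:* We have

$$\sum_{n\in\mathcal W}\min\{u_n,\theta\}=\min_{T\subseteq\mathcal W}\big[\,|T|\theta+u(\mathcal W\setminus T)\,\big].$$

Every bracket is at least $L\theta$. This is immediate for $|T|\ge L$ and follows from (3) otherwise. Equality holds at $T^*$. Since $T^*$ minimizes the bracket, no $n\notin T^*$ can have $u_n>\theta$. □

*Lemma 4:* Under Assumptions 1 and 2, $e_j\to0$ a.s., and

$$\mathbb E[e_j]\le2^{1-j/2}\sum_{n\in\mathcal R}\left(\frac{1+\sigma_n\sqrt{|\mathcal S||\mathcal A|}}{1-\gamma}+\frac{\|r_n\|_\infty|\mathcal S|\sqrt{|\mathcal A|}}{(1-\gamma)^2}\right).$$

*Proof:* The noises at successive visits to a pair are martingale differences. For each pair, the sample mean cost therefore has mean squared error at most $\sigma_n^22^{-j}$. The empirical transition vector has expected squared Euclidean error at most $2^{-j}$.

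Let $\Delta_j=\max_{s,a}\|\hat p_j(\cdot|s,a)-p(\cdot|s,a)\|_1$. Summing over pairs, using the Cauchy–Schwarz inequality, and adding the rounding error gives

$$\mathbb E\|\hat r_{n,j}-r_n\|_\infty\le\big(1+\sigma_n\sqrt{|\mathcal S||\mathcal A|}\big)2^{-j/2},\qquad\mathbb E\Delta_j\le|\mathcal S|\sqrt{|\mathcal A|}\,2^{-j/2}.$$

For any policy, the empirical and true value vectors satisfy

$$\hat V-V=(I-\gamma\hat p_\pi)^{-1}\big[\hat r_\pi-r_\pi+\gamma(\hat p_\pi-p_\pi)V\big].$$

They thus differ by at most $\|\hat r_{n,j}-r_n\|_\infty/(1-\gamma)+\|r_n\|_\infty\Delta_j/(1-\gamma)^2$. Savings differ by at most twice this amount, which proves the bound. The bound is summable in $j$, so $e_j\to0$ a.s. □

## Appendix B: Proof of Proposition 1

*Guarantee.* Let $u$, $\theta$, and $\lambda$ be the values at termination, and let $b=\min\{m,K-k\}$. We may assume $b\ge1$ and $y(\mathcal R)>0$.

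The set $\mathcal R'=\mathcal R\cap\mathcal W$ contains the support of $y$, so it has at least $m$ elements. Let $T$ consist of the $b$ agents in $\mathcal R'$ with the smallest weights. We claim that

$$\sum_{n\in T}\frac1{\lambda_n}\le u(\mathcal R'). \tag{9}$$

If $L=|\mathcal W|$, Lemma 3 forces $u_n\ge\theta$ for every $n$. Then $1/\lambda_n=u_n$, and (9) follows. Otherwise $L=K$, and Lemma 3 gives $\sum_{n\in\mathcal R'}\min\{u_n,\theta\}\ge(K-k)\theta\ge b\theta$. Therefore

$$u(\mathcal R')\ge b\theta+\sum_{n\in T}(u_n-\theta)_+=\sum_{n\in T}\frac1{\lambda_n}.$$

The vector $y/y(\mathcal R)$ is a probability vector on $\mathcal R'$ with entries at most $1/b$. The choice of $T$, the Cauchy–Schwarz inequality, and (9) give

$$\sum_{n\in\mathcal R'}\lambda_ny_n\ge\frac{y(\mathcal R)}b\sum_{n\in T}\lambda_n\ge\frac{b\,y(\mathcal R)}{u(\mathcal R')}.$$

On the other hand, savings are nonnegative, and $\pi^+$ maximizes the weighted saving. The stopping test then gives

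$$\sum_{n\in\mathcal R'}\lambda_ny_n\le\sum_{n\in\mathcal W}\lambda_nU_n(\pi')\le\sum_{n\in\mathcal W}\lambda_nU_n(\pi^+)\le(1+\epsilon)K.$$

Since $u(\mathcal R')=U_{\mathcal R}(\pi)$, this proves (4).

*Number of updates.* The initial saving vector $u^0$ is positive, and updates preserve positivity. Let $\phi(x)=x$ for $x\le1$ and $\phi(x)=1+\log x$ for $x>1$. Define

$$J(u,\vartheta)=L\log\vartheta+\sum_{n\in\mathcal W}\phi(u_n/\vartheta),\qquad\Psi(u)=J(u,\theta(u)).$$

The function $J$ is continuously differentiable. At $\vartheta=\theta(u)$, we have $\partial J/\partial u_n=\lambda_n(u)$, and $\partial J/\partial\vartheta=0$ by Lemma 3. Along a segment, $\theta$ is continuous and piecewise linear. Hence, for $z\ge0$ and all but finitely many $x\ge0$,

$$\frac{d}{dx}\Psi(u+xz)=\sum_n\lambda_n(u+xz)z_n. \tag{10}$$

In particular, $\Psi$ is nondecreasing in each coordinate. Also, $\Psi(\alpha u)=\Psi(u)+L\log\alpha$ for $\alpha>0$. Every attainable saving vector is at most $Nu^0$ entrywise, so $\Psi$ can increase by at most $L\log N$ in total.

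Consider an update. Put $z=(U_n(\pi^+))_n$ and $g=\sum_n\lambda_n(u)z_n>(1+\epsilon)L$. For $x\ge0$ and every $n$,

$$u_n+xz_n\le(1+xg)/\lambda_n(u).$$

Outside the set $T^*$ of Lemma 3, all weights equal $1/\theta(u)$, so $z(\mathcal W\setminus T^*)\le g\,\theta(u)$. Using $T^*$ in (3) gives $\theta(u+xz)\le(1+xg)\theta(u)$. These two bounds imply

$$\lambda_n(u+xz)\ge\frac{\lambda_n(u)}{1+xg}.$$

Integrating (10) yields $\Psi(u+\eta z)\ge\Psi(u)+\log(1+\eta g)$. The new saving vector is $(u+\eta z)/(1+\eta)$, so the update increases $\Psi$ by at least

$$\log(1+\eta g)-L\eta\ge\log(1+\epsilon)-\frac\epsilon{1+\epsilon}=\int_0^\epsilon\frac{x\,dx}{(1+x)^2}\ge\frac{\epsilon^2}8.$$

There are therefore at most $8L\epsilon^{-2}\log N$ updates. □

## Appendix C: Proof of Proposition 2

All reliable agents have the same kernel and tables, so they compute the same policy. The table of each reliable agent is its own $\hat r_{n,j}$. Thus (5) holds in the empirical model for the true set $\mathcal R$.

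For (6), take $m=1$ and $y_n=\hat U_{n,j}(\pi^*)$, where $\pi^*$ maximizes $U_{\mathcal R}$. Passing to true savings costs at most $2e_j$.

For (7), work on the event $e_j\to0$. Fix $\delta\in(0,1)$ and set $y_n=(1-\delta)U_n(\pi')$. This vector is $m$-broad. It satisfies $y_n\le\hat U_{n,j}(\pi')$ for all large $j$, by convergence when $y_n>0$ and by nonnegativity when $y_n=0$. Apply (5), let $j\to\infty$, and then let $\delta\to0$. □

## Appendix D: Proofs of Propositions 4 and 5

*Proof of Proposition 4:* Take $q>1/\rho$ and a one-state MDP with actions indexed by $\mathbb Z_q$. Make $q$ copies of $\mathcal G$, also indexed by $\mathbb Z_q$, with each process running its agent's program. Every process in copy $i$ earns $1$ from action $i$ and zero otherwise. Subscripts below denote copies. As in Proposition 3, attackers simulate all processes outside the execution under consideration.

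Suppose first that $N\le3F$. Partition $\mathcal V$ into nonempty sets $X,Y,Z$ of size at most $F$. Reroute the edges between $Z$ and $X$ so that they join $Z_i$ to $X_{i+1}$. Then $X_i\cup Y_i$, $Y_i\cup Z_i$, and $Z_i\cup X_{i+1}$ are each the reliable set of an execution.

Otherwise, $\mathcal G$ has a vertex cut $Z\cup Z'$, with $Z,Z'$ disjoint and each of size at most $F$. It splits the other agents into nonempty sets $X,Y$ with no edges between them. Reroute the edges between $Y$ and $Z'$ so that they join $Y_i$ to $Z'_{i+1}$. Then $X_i\cup Z_i\cup Y_i$ and $Y_i\cup Z'_{i+1}\cup X_{i+1}$ are each the reliable set of an execution.

In both cases, agreement makes the policies in all the $X_i$ coincide asymptotically. The first execution listed in each case lies within copy $i$. It forces the lower limit of the probability of action $i$ to be at least $\rho$. Hence $q\rho\le1$, a contradiction. □

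*Proof of Proposition 5:* Take states $0,\dots,q$ and an absorbing state with no rewards. At $s<q$, the action "go" leads to $s+1$, and "stop" leads to the absorbing state. Both actions at $q$ lead to the absorbing state. For $M\ge2$, agent $n$ earns $M^{q-s}$ for stopping at $s<q$, and agent $o$ earns $1$ at state $q$. There are no other rewards.

From any $s<q$, each agent's worst total reward is zero, and at most one reward is ever collected. Let all agents follow the protocol, and let $x_t(s)$ be the probability that $\pi^o_t$ stops at $s$.

With no attacker, the optimal saving from $s$ is at least $M^{q-s}$. The saving obtained is at most $x_t(s)M^{q-s}+M^{q-s-1}$. Thus $\liminf_tx_t(s)\ge\rho(\emptyset)-1/M$ a.s. for every $s<q$.

The same execution is possible with $\mathcal B=\{n\}$. The share from state $0$ is then $\prod_{s<q}(1-x_t(s))$, so

$$\rho(\{n\})\le\big(1-\rho(\emptyset)+1/M\big)^q.$$

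If $\rho(\emptyset)>0$, take $M>1/\rho(\emptyset)$ and let $q\to\infty$. □
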